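\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bydef}{\triangleq}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Bounding Sequential Decoding Complexity\\
       Without the Berry-Esseen Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Han, Hartmann and Wu used the Berry-Esseen theorem to derive a
probability bound, and from it two bounds on the average complexity of
maximum-likelihood sequential decoding for antipodal signaling over the
additive white Gaussian noise channel. This note proves their probability
bound, with all constants unchanged, from a single Gaussian integral and two
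elementary moment inequalities. No normal approximation is needed. Their
theorem on the simplified generalized Dijkstra's algorithm (GDA), which counts
the computations in the information levels of the code tree, follows for every
binary linear block code and every signal-to-noise ratio. Their theorem on the
maximum-likelihood sequential decoding algorithm (MLSDA) cannot be recovered as
stated, because it fails for certain low-rate systematic convolutional codes of
memory one. A corrected bound, which accounts for all paths into each trellis
node, is proved in its place.
\end{abstract}

\section{Introduction}

Let $G$ be a Gaussian random variable of variance $d$, and let $T$ be
independent of $G$. The modified Chernoff bound, which goes back to Prabhu's
work on intersymbol interference \cite{Prabhu}, says that for every $t>0$,
\begin{equation}\label{mcb}
\Pr\{G\le T\}\le\frac{E[e^{t(T-G)}]}{t\sqrt{2\pi d}}.
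\end{equation}
For a general sum of independent samples, a square-root improvement of the
Chernoff bound is usually obtained by twisting the distribution and then
applying a quantitative central limit theorem; see \cite{BR} and
\cite[Lemma~47]{PPV}. Inequality \eqref{mcb} is much cheaper, since it uses
only the maximum of the Gaussian density.

Events of the form $\{G\le T\}$ govern the work of two maximum-likelihood
sequential decoders on the additive white Gaussian noise (AWGN) channel. The
first is the simplified, or ordering-free, version of the generalized
Dijkstra's algorithm (GDA) for block codes \cite{HHC,HHM}. The second is the
maximum-likelihood sequential decoding algorithm (MLSDA) for convolutional
codes \cite{HCW}. In both, $G$ comes from the positions at which a path differs
from the transmitted codeword, and $T$ comes from the positions that the path
has not yet reached.

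Han, Hartmann and Mehrotra \cite{HHM} bounded the average effort of the
simplified GDA for sufficiently long codes. Chen, Han, Hartmann and Wu
\cite{CHHW} removed the restriction on the length. Their central result
\cite[Lemma~2]{CHHW} bounds $\Pr\{G\le T\}$ by an explicit function $\B$, in
terms of which they state one theorem for each decoder. Their proof, the only
earlier one known to us, conditions on $G$ and twists the law of $T$. It then
integrates by parts twice in order to apply the Berry-Esseen theorem with
Shiganov's constant $0.7655$ \cite{Shiganov}, and finally averages over $G$.

This note conditions on $T$ instead, so that the argument behind \eqref{mcb}
applies. The new observation is that the resulting prefactor is already as good
as the one in \cite{CHHW}. The latter is a sum of a Gaussian term and a
Berry-Esseen term, and the third moment can be cancelled from their geometric
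mean. This proves Lemma~2 and Theorem~1 of \cite{CHHW} at full strength, using
neither the Berry-Esseen theorem nor Lemma~1 of \cite{CHHW}. The choice of the
twisting parameter, and the reduction of decoding effort to
$\Pr\{G\le T\}$, are taken from \cite{CHHW,HHM}.

The result on the MLSDA, \cite[Thm.~2]{CHHW}, is not reproved, because it is
false in the stated generality. It charges each trellis node for one
minimum-weight path, whereas any of the paths into the node can cause it to be
extended. We give a corrected bound and a counterexample to the original one.

Section~\ref{sec:prob} contains the proof of the probability bound.
Sections~\ref{sec:gda} and \ref{sec:mlsda} treat the simplified GDA and the
MLSDA, and Section~\ref{sec:con} concludes. The Appendix checks that our
definition of $\B$ agrees with the closed forms printed in \cite{CHHW}.

In what follows, $\varphi$ and $\Phi$ are the standard Gaussian density and
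distribution function, and $x^-\bydef\max\{-x,0\}$.

\section{Modified Chernoff Bound and Probability Bound}\label{sec:prob}

Fix $\gamma>0$ and put $\mu\bydef\sqrt{2\gamma}$. Let $X,X_1,X_2,\ldots$ be
independent Gaussian variables of mean $\mu$ and variance one. For nonnegative
integers $d$ and $h$, not both zero, let
\[
G\bydef\sum_{i=1}^dX_i,\qquad T\bydef\sum_{i=d+1}^{d+h}X_i^-.
\]
Up to a positive scale factor, $G-T$ is the sum considered in
\cite[Lemma~2]{CHHW}. Write
\[
W\bydef X^-,\quad w_0\bydef E[W],\quad M(t)\bydef E[e^{tW}],\quad
Z(t)\bydef E[e^{t(T-G)}]=e^{d(t^2/2-\mu t)}M(t)^h.
\]
The first lemma is a truncated form of \eqref{mcb}.

\begin{lemma}\label{lem:mcb}
If $d\ge1$, $t>0$ and $\lambda=\mu-t$, then for every real $c$,
\[
\Pr\{c<G\le T\}\le
Z(t)\min\left\{\Phi\left(\frac{d\lambda-c}{\sqrt d}\right),\
\frac1{t\sqrt{2\pi d}}\right\}.
\]
\end{lemma}

\begin{IEEEproof}
The density of $G$ is $e^{d(t^2/2-\mu t)}e^{tx}g(x)$, where $g$ is the Gaussian
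density of mean $d\lambda$ and variance $d$. Using either $e^{tx}\le e^{tT}$ or
$g(x)\le1/\sqrt{2\pi d}$ gives
\[
\int_{\{c<x\le T\}}e^{tx}g(x)\,dx\le
e^{tT}\min\left\{\int_c^\infty g(x)\,dx,\ \frac1{t\sqrt{2\pi d}}\right\}.
\]
Multiply by $e^{d(t^2/2-\mu t)}$ and average over $T$.
\end{IEEEproof}

We now define the function $\B$ of \cite{CHHW}. In the two trivial cases, set
$\B(d,0,\gamma)\bydef\Phi(-\mu\sqrt d)$, and $\B(d,h,\gamma)\bydef1$ if
$d\mu\le hw_0$. Suppose then that
\begin{equation}\label{range}
h\ge1\quad\text{and}\quad d\mu>hw_0.
\end{equation}
The strictly convex function $\log Z$ has negative slope at $0$ and positive
slope at $\mu$. From here on, $t\in(0,\mu)$ is its minimizer,
$\lambda\bydef\mu-t$ and $M\bydef M(t)$. Let $V$ have the twisted law of $W$,
defined by $E[\psi(V)]=E[\psi(W)e^{tW}]/M$. Thus $V$ has an atom of mass
$\Phi(\mu)/M$ at zero, and on $(0,\infty)$ it has the density
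\begin{equation}\label{dens}
f(x)=\frac{e^{(\lambda^2-\mu^2)/2}}{M}\,\varphi(x+\lambda),
\qquad\text{for which}\quad f'(x)=-(x+\lambda)f(x).
\end{equation}
Put
\[
w\bydef E[V],\quad\sigma^2\bydef\Var V,\quad\rho\bydef E[|V-w|^3],\quad
a\bydef t\sigma^2+w_0-w.
\]
Since $w=(\log M)'(t)$, the equation $Z'(t)=0$ and the convexity of $\log M$
give
\begin{equation}\label{saddle}
d\lambda=hw\ge hw_0.
\end{equation}
With $C\bydef0.7655$, let
\[
K\bydef\frac{\sigma}{a\sqrt{2\pi h}}+\frac{2C\rho}{\sigma^3\sqrt h}
\quad(K\bydef\infty\text{ if }a\le0),\qquad
q\bydef\Phi\left(\frac{d\lambda-hw_0}{\sqrt d}\right),
\]
and define
\begin{equation}\label{B}
\B(d,h,\gamma)\bydef
\Phi\left(\frac{hw_0-d\mu}{\sqrt d}\right)+Z(t)\min\{q,\,qK\}.
\end{equation}

\begin{lemma}\label{lem:B}
For all $d$, $h$ and $\gamma$ as above, $\Pr\{G\le T\}\le\B(d,h,\gamma)$.
\end{lemma}

\begin{IEEEproof}
Only the case \eqref{range} needs proof. The first term of \eqref{B} is
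$\Pr\{G\le hw_0\}$, and $q\ge1/2$ by \eqref{saddle}. By Lemma~\ref{lem:mcb}
with $c=hw_0$, it therefore suffices to show that $K\ge2/(t\sqrt{2\pi d})$ when
$a>0$. This follows from the two inequalities
\begin{equation}\label{two}
h\sigma^2\le2d\qquad\text{and}\qquad a\le\tfrac32t^2\rho.
\end{equation}
Indeed, together with $(x+y)^2\ge4xy$, they yield
\[
K^2\ge\frac{8C\rho}{\sqrt{2\pi}\,a\,h\sigma^2}
\ge\frac{8C}{3\sqrt{2\pi}\,t^2d}\ge\frac4{2\pi t^2d},
\]
where the last step holds because $C\ge3/(2\sqrt{2\pi})=0.598\ldots$.

For the first inequality in \eqref{two}, integrate by parts using \eqref{dens}:
\[
\lambda\sigma^2\le E[V^2(V+\lambda)]=-\int_0^\infty x^2f'(x)\,dx
=2w=\frac{2d\lambda}h.
\]

For the second, note that $\psi(x)=t^2x^2/2-tx-e^{-tx}$ is nondecreasing, as
$\psi'(x)=t(e^{-tx}-1+tx)\ge0$. Hence
$\Cov(V,\psi(V))=E[(V-w)(\psi(V)-\psi(w))]\ge0$. Also
$\Cov(V,e^{-tV})=(w_0-w)/M\ge w_0-w$, because $M\ge1$ and $w\ge w_0$. It follows
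that
\[
a\le t\sigma^2+\Cov(V,e^{-tV})\le\frac{t^2}2\Cov(V,V^2)
=\frac{t^2}2\left(E[(V-w)^3]+2w\sigma^2\right).
\]
By \eqref{dens}, $\Pr\{V>0\}\le\Phi(-\lambda)/M\le\Pr\{V=0\}$, so
$\Pr\{V>0\}\le1/2$. The Cauchy-Schwarz inequality then gives
$w^2\le(\sigma^2+w^2)/2$, that is, $w\le\sigma$. Thus
$w\sigma^2\le\sigma^3\le\rho$, and $a\le\frac32t^2\rho$.
\end{IEEEproof}

The proof gives slightly more. Letting $c\to-\infty$ in Lemma~\ref{lem:mcb}
recovers \eqref{mcb}, so that $\Pr\{G\le T\}\le Z(t)K/2\le Z(t)qK$ under
\eqref{range}. Consequently, whenever $K\le1$, the first term of \eqref{B} can
be deleted.

\section{Analysis of the Computational Effort of the Simplified GDA}
\label{sec:gda}

\subsection{Notation and definitions}

A binary codeword $\cc=(c_0,\ldots,c_{n-1})$ is received as
$r_j=(-1)^{c_j}\sqrt{\mathcal E}+e_j$, where the $e_j$ are independent
zero-mean Gaussian variables of variance $N_0/2$. With
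$\gamma=\mathcal E/N_0$, the normalized outputs
$X_j\bydef(-1)^{c_j}r_j/\sqrt{N_0/2}$ are distributed as in
Section~\ref{sec:prob}, and the log-likelihood ratios are
$\phi_j=2\mu(-1)^{c_j}X_j$. For an $(n,k)$ linear code, the signal-to-noise
ratio (SNR) per information bit is $\gamma_b=n\gamma/k$.

As in \cite{CHHW}, the first $k$ positions are taken to be information
positions. The paths of the code tree are the prefixes
$\xx=(x_0,\ldots,x_{\ell-1})$ of codewords, so that every binary word of length
$\ell\le k$ is a path. For such a prefix, let
$\J(\xx)\bydef\{j<\ell:x_j\ne c_j\}$ and
\begin{equation}\label{zeta}
\zeta(\xx)\bydef\frac1{2\mu}\sum_{j<\ell}\left((-1)^{x_j}\phi_j\right)^-
=\sum_{j<\ell}X_j^-+\sum_{j\in\J(\xx)}X_j.
\end{equation}
The first expression shows that $\zeta$ cannot decrease along a path. The
second, which uses $(-x)^-=x^-+x$, shows that
\begin{equation}\label{diff}
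\zeta(\xx)-\zeta(\cc)=\sum_{j\in\J(\xx)}X_j-\sum_{j=\ell}^{n-1}X_j^-.
\end{equation}
This difference has the law of $G-T$ with $d=|\J(\xx)|$ and $h=n-\ell$.

\subsection{Brief description of the simplified GDA}

The decoder keeps a stack that initially holds the empty path. It repeatedly
selects a path of least metric in the stack. If that path is a complete
codeword, the decoder outputs it and stops; otherwise the path is
\emph{extended}, that is, replaced by its successors. Ties may be broken in any
way. The metric of a path is the sum of the branch metrics
\[
\left(\phi_j-(-1)^{x_j}\right)^2-(|\phi_j|-1)^2
=4\left((-1)^{x_j}\phi_j\right)^-,
\]
and so equals $8\mu\zeta(\xx)$. Following \cite{CHHW}, the effort
$L_{\rm SGDA}(\gamma_b)$ is the expected number of branch metrics computed in
extending paths of length less than $k$. Each such extension costs two.

\subsection{Analysis of the computational effort}

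\begin{theorem}[{Complexity of the simplified GDA \cite[Thm.~1]{CHHW}}]
\label{thm:gda}
For every $(n,k)$ binary linear block code sent antipodally over the AWGN
channel, and every $\gamma_b>0$,
\[
L_{\rm SGDA}(\gamma_b)\le2\sum_{\ell=0}^{k-1}\sum_{d=0}^\ell
\binom\ell d\B(d,n-\ell,k\gamma_b/n).
\]
\end{theorem}

\begin{IEEEproof}
The stack always contains a prefix of $\cc$, and the $\zeta$-value of that
prefix is at most $\zeta(\cc)$. Hence a path $\xx$ can be extended only if
$\zeta(\xx)\le\zeta(\cc)$. If $\xx$ has length $\ell<k$ and $|\J(\xx)|=d$, then
by \eqref{diff} and Lemma~\ref{lem:B} this event has probability at most
$\B(d,n-\ell,\gamma)$. There are $\binom\ell d$ such paths, and each is
extended at most once.
\end{IEEEproof}

\section{Analysis of the Computational Effort of the MLSDA}\label{sec:mlsda}

\subsection{Notation and definitions}

Consider an $(n,k,m)$ binary convolutional code, terminated after $L$ input
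blocks. Its length is $N=n(L+m)$, and $\gamma=kL\gamma_b/N$. Its trellis runs
from a start node at level $0$ to a goal node at level $L+m$. Let
$\mathcal N_\ell$ be the set of nodes at level $\ell$, let $\mathcal S(s)$ be
the set of paths from the start node to $s$, and let $|\xx|$ be the Hamming
weight of the label of a path $\xx$. Equations \eqref{zeta} and \eqref{diff}
apply to a path ending at level $\ell$, with $N$ and $\ell n$ in place of $n$
and $\ell$. Put
\[
\Delta(s)\bydef\min_{\xx\in\mathcal S(s)}\zeta(\xx),\qquad
d^*(s)\bydef\min_{\xx\in\mathcal S(s)}|\xx|.
\]

\subsection{Brief description of the MLSDA}

The MLSDA performs the same search on the trellis, with metric $2\mu\zeta$. It
keeps only the better of two merging paths, and discards any path that enters a
node already extended. It is thus Dijkstra's shortest-path algorithm
\cite{Dijkstra} with nonnegative branch lengths, stopped when the goal node is
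selected. That algorithm selects the nodes once each, in nondecreasing order of
$\Delta$. Therefore
\begin{equation}\label{dijk}
\Delta(s)<\Delta(\text{goal})\ \Longrightarrow\ s\text{ is extended}\
\Longrightarrow\ \Delta(s)\le\Delta(\text{goal}).
\end{equation}
As in \cite{CHHW}, $L_{\rm MLSDA}(\gamma_b)$ is the expected number of branch
metrics computed in extending nodes at levels below $L$. Each such extension
costs $2^k$.

\subsection{Analysis of the computational effort}

\begin{theorem}[Complexity of the MLSDA, corrected]\label{thm:mlsda}
For every terminated $(n,k,m)$ binary convolutional code sent antipodally over
the AWGN channel, and every $\gamma_b>0$,
\[
L_{\rm MLSDA}(\gamma_b)\le2^k\sum_{\ell=0}^{L-1}\sum_{s\in\mathcal N_\ell}
\min\Bigg\{1,\sum_{\xx\in\mathcal S(s)}
\B\left(|\xx|,N-\ell n,\frac{kL}N\gamma_b\right)\Bigg\}.
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{dijk}, a node $s$ is extended only if $\zeta(\xx)\le\zeta(\cc)$ for
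some $\xx\in\mathcal S(s)$. The union bound, \eqref{diff} and
Lemma~\ref{lem:B} give the assertion with $|\J(\xx)|$ in place of $|\xx|$. By
linearity, adding the transmitted path permutes the sets $\mathcal S(s)$ at
each level and turns distances from $\cc$ into weights.
\end{IEEEproof}

\subsection{A counterexample to the minimum-weight bound}

For $k=1$, Theorem~2 of \cite{CHHW} asserts that
\begin{equation}\label{claimed}
L_{\rm MLSDA}(\gamma_b)\le2\sum_{\ell=0}^{L-1}\sum_{s\in\mathcal N_\ell}
\B\left(d^*(s),N-\ell n,\gamma\right).
\end{equation}
Its proof conditions on the identity of the path that survives at $s$, and then
drops the conditioning. The survivor depends on the noise, so this step is not
justified, and the conclusion itself can fail.

\begin{proposition}\label{prop:counter}
Consider the systematic $(n,1,1)$ code with generators $(1,1+D,\ldots,1+D)$.
There exist $L$, $n$ and $\gamma_b>0$ for which \eqref{claimed} is false,
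however ties are broken.
\end{proposition}

\begin{IEEEproof}
We fix $L\ge3$, to be chosen at the end, and let $n\to\infty$. Only
\eqref{dijk} will be used about the decoder, so by linearity we may take
$\cc=\mathbf 0$. As a function of $\mu\ge0$, the quantity $\mu-2w_0$ is
continuous and strictly increasing, negative at zero, and unbounded. Choose the
SNR so that
\[
\mu-2w_0=2/\sqrt n.
\]
Then $w_0\to\omega$ and $\mu\to2\omega$ for some $\omega>0$.

The state is the most recent input bit. Below level $L$ there are $L$ nodes of
state $0$, each with $d^*=0$, and $L-1$ nodes of state $1$, each with $d^*=n$.
Let $s^*$ be the node of state $1$ at level $L-1$.

\emph{The right side of \eqref{claimed}.} For $\ell\le L-2$ we have
$N-\ell n\ge3n$, and $\mu<3w_0$ for large $n$. Thus $\B=1$ at each of the
$2L-2$ nodes other than $s^*$. At $s^*$ we have $d=n$ and $h=2n$. Taylor's
formula, whose remainder is uniform for bounded $\mu$, gives
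\[
\log Z(n^{-1/2})=-2+\tfrac12+\Var W+O(n^{-1/2})\le-1+o(1),
\]
since $\Var W\le E[W^2]\le1/2$. As $t$ minimizes $Z$, \eqref{B} yields
$\B(n,2n,\gamma)\le\Phi(-2)+e^{-1}+o(1)$, and $\Phi(-2)+e^{-1}<0.4$. The right
side of \eqref{claimed} is therefore less than $4L-3$ for large $n$.

\emph{The left side of \eqref{claimed}.} Suppose that a path ends at level
$\ell$ and changes state $\nu$ times. Its weight is $n\nu+O(1)$, so
\eqref{zeta} and Chebyshev's inequality give $\zeta/n\to(\ell+2\nu)\omega$ in
probability. The number of paths does not depend on $n$, and every nonzero
codeword has $\nu\ge2$. Hence $\Delta(\text{goal})=\zeta(\mathbf 0)$ with
probability tending to one, and $\zeta(\mathbf 0)/n\to(L+1)\omega$. Each of the
$2L-2$ nodes other than $s^*$ is reached by a path with $\ell+2\nu\le L$. By
\eqref{dijk}, all of them are extended with probability tending to one.

For $0\le i\le L-2$, let $\xx^{(i)}$ be the path to $s^*$ whose only change of
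state occurs on the branch leaving level $i$. By \eqref{diff},
\[
\zeta(\xx^{(i)})-\zeta(\mathbf 0)=G_i+R_i-T.
\]
Here $G_i$ is the sum of the $n$ variables $X_j$ on that branch, $R_i$ is a sum
of fewer than $L$ variables $X_j$ at systematic positions, and $T$ is the sum
of $X_j^-$ over the last $2n$ positions. The variables $G_0,\ldots,G_{L-2},T$
are independent, $E[G_i-T]=2\sqrt n$, and $R_i/\sqrt n\to0$ in probability. By
Lyapunov's central limit theorem, these $L-1$ differences, divided by
$\sqrt n$, converge jointly in law to $2+\xi_i-\eta$. The $\xi_i$ are
independent standard Gaussian variables, and $\eta$ is an independent Gaussian
variable whose law does not depend on $L$. Therefore
\[
\liminf_{n\to\infty}\Pr\{s^*\text{ is extended}\}\ge
p_L\bydef\Pr\Big\{\min_{0\le i\le L-2}\xi_i<\eta-2\Big\}.
\]
Since $p_L\to1$ as $L\to\infty$, we may choose $L$ with $p_L>1/2$. For large
$n$, the left side of \eqref{claimed} then exceeds $2(2L-2)+1=4L-3$.
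\end{IEEEproof}

The example has low rate. It does not decide whether \eqref{claimed} holds for
the particular rate-$1/2$ codes simulated in \cite{CHHW}.

\section{Conclusions}\label{sec:con}

The subexponential factor in the probability bound of \cite{CHHW} can be drawn
entirely from the Gaussian part of the path metric. The non-Gaussian part need
not be shown to be nearly Gaussian, since the two moment inequalities
\eqref{two} suffice to match the stated constants. On a code tree, each node has
one incoming path, and the complexity bound for the simplified GDA follows by
counting. On a trellis, several paths compete for each node, and keeping only
one of minimum weight does not always give an upper bound.

\section*{Appendix}

In \cite{CHHW}, the ingredients of $\B$ are introduced as twisted moments and
are then printed in closed form. The proofs above do not use the closed forms.
We derive them here only to confirm that \eqref{B} is the same function. In
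this appendix,
\[
n\bydef d+h,\qquad\delta\bydef d/h,\qquad b\bydef(1+\delta)\lambda,\qquad
\beta\bydef\frac{\lambda\Phi(\mu)}{\varphi(\mu)}
=\sqrt{2\pi}\,\lambda e^\gamma\Phi(\sqrt{2\gamma}).
\]

Direct integration gives $w_0=\varphi(\mu)-\mu\Phi(-\mu)$ and
$M=\Phi(-\lambda)e^{-\gamma}e^{\lambda^2/2}+\Phi(\mu)$. Also
$Z(t)=M^he^{d(-\gamma+\lambda^2/2)}$. Since
$\sqrt{4\pi\gamma}\,e^\gamma=\mu/\varphi(\mu)$, the printed condition
\[
\frac dn\ge1-\frac{\sqrt{4\pi\gamma}\,e^\gamma}
{1+\sqrt{4\pi\gamma}\,e^\gamma\Phi(\sqrt{2\gamma})}
\]
reads $h/n\le\mu/(\mu+w_0)$, that is, $d\mu\ge hw_0$. In the case of equality,
the root $\lambda$ is the endpoint $\mu$, so that $t=a=0$ and \eqref{B} equals
$\frac12+\frac12=1$, in agreement with our definition.

\begin{proposition}
Under \eqref{range}, $\lambda$ is the unique root in $[0,\mu)$ of
\begin{equation}\label{root}
\lambda e^{\lambda^2/2}\Phi(-\lambda)
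=\frac1{\sqrt{2\pi}}\left(1-\frac dn\right)
-\frac dne^\gamma\Phi(\sqrt{2\gamma})\lambda.
\end{equation}
Moreover, $w=\delta\lambda$, and
\begin{align*}
\sigma^2&=-\delta-\delta(1+\delta)\lambda^2+\frac{1+\delta}{1+\beta},\\
\rho&=\frac b{1+\beta}\Big\{1-\delta(1+2\delta)\lambda^2
+2(b^2+2)e^{-(b^2-\lambda^2)/2}\\
&\hspace{22mm}-\delta\left[(1+2\delta)\lambda^2+3\right]\beta
-2b(b^2+3)\sqrt{2\pi}\,e^{\lambda^2/2}\Phi(-b)\Big\}.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Let $f_0\bydef f(0+)=\varphi(\mu)/M$ and
$p\bydef\Pr\{V>0\}=f_0\Phi(-\lambda)/\varphi(\lambda)$. For any twisting
parameter, integrating the identity for $f'$ in \eqref{dens} against $1$, $x$
and $x^2$ gives
\[
w=f_0-\lambda p,\qquad E[V^2]=p-\lambda w,\qquad E[V^3]=2w-\lambda E[V^2].
\]
Since $\lambda(1-p)=\beta f_0$, the equation $w=\delta\lambda$, which
characterizes the minimizer of $Z$, is equivalent to
$(1+\delta)\lambda p/f_0=1-\delta\beta$. This is \eqref{root}. At the root, the
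same relations give $f_0=b/(1+\beta)$ and $p=f_0/\lambda-\delta$. Substitution
into $\sigma^2=p-\lambda w-w^2$ yields the variance, and
\begin{align*}
E[(V-w)^3]&=2w-(\lambda+3w)(p-\lambda w)+2w^3\\
&=\delta b\left[(1+2\delta)\lambda^2+3\right]-(1+3\delta)f_0\\
&=-f_0\left\{1-\delta(1+2\delta)\lambda^2
-\delta\left[(1+2\delta)\lambda^2+3\right]\beta\right\}.
\end{align*}
As $w+\lambda=b$, we also have
\[
E[(V-w)^3;\,V>w]=\frac{f_0}{\varphi(\lambda)}\int_b^\infty(y-b)^3\varphi(y)\,dy
=\frac{f_0}{\varphi(\lambda)}\left[(b^2+2)\varphi(b)-b(b^2+3)\Phi(-b)\right].
\]
Finally, $\rho=2E[(V-w)^3;\,V>w]-E[(V-w)^3]$.
\end{IEEEproof}

With $\delta=d/(n-d)$, these are the formulas of \cite[Lemma~2]{CHHW}. The
quantities denoted there by $\hat\mu$, $\tilde\mu(\lambda)$,
$\tilde\sigma(\lambda)$, $\tilde\rho(\lambda)$, $a$ and
$\tilde A_{n-d}(\lambda)$ are, respectively, our $-w_0$, $-w$, $\sigma$,
$\rho$, $a$ and $\min\{1,K\}$.

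\end{document}
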